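\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CS}{\mathrm{CS}^{+}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{\|#1\|_{*}}

\title{The harmonic oscillator test of multivariate normality:\\ approximations that are uniform over all tuning parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
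D\"orr, Ebner and Henze found the limit distribution of their statistic $T_{n,a}$ for testing $d$-variate normality when the tuning parameter $a$ is fixed. For fixed $d$, we approximate $T_{n,a}$ on the whole half-line $a>0$. Under normality, their limit law is valid if and only if $na^{d/2}\to\infty$. One explicit correction term, which stems from Mardia's kurtosis, makes it valid for every $a$, and the worst-case Kolmogorov error is then $n^{-1/2+o(1)}$. We also couple the entire path $a\mapsto T_{n,a}$ with a Gaussian chaos of order two at a polynomial rate, both under normality and uniformly over alternatives with uniformly bounded and rapidly decreasing densities. It follows that the standardized supremum over all $a>0$ has a Gumbel limit under normality. Within the above class of alternatives, the resulting test, which has no tuning parameter, attains the optimal adaptive separation rate in a weighted $L^2$-distance for Sobolev smoothness $s\ge d/4$.
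\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted $L^2$-statistics are among the most successful tools for checking multivariate normality; see \cite{EH} for a survey. The oldest family consists of the BHEP statistics \cite{BH,HW}, whose limit null distribution has recently been described spectrally \cite{EEHOR,GPT}. These statistics contain a tuning parameter, which may have a strong influence on the power \cite{T09}. A limit theorem for a fixed value of this parameter does not tell us which values are covered at a given sample size, nor what happens if the value is chosen from the data. We answer both questions for the harmonic oscillator statistic of D\"orr, Ebner and Henze \cite{DEH}.

To fix notation, let $X,X_1,X_2,\ldots$ be i.i.d.\ random vectors in $\R^d$ with an absolutely continuous law $P$. The dimension $d\ge1$ is fixed, and $n\ge d+1$. The hypothesis $H_0$ states that $P$ is normal. With the sample mean $\overline X_n$ and the sample covariance matrix $S_n$ (with divisor $n$), put $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$. We write $\varphi$ for the density of $\mathrm N_d(0,\Id)$, $\Delta$ for the Laplace operator, and
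\[
\psi(t)=e^{-\|t\|^2/2},\quad m(t)=-\Delta\psi(t),\quad w_a(t)=e^{-a\|t\|^2},\quad \CS(t,x)=\cos(t^\top x)+\sin(t^\top x).
\]
The statistic of \cite{DEH} is
\[
T_{n,a}=\int Z_n^2(t)\,w_a(t)\dd t,\qquad Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big\{\|Y_{n,j}\|^2\CS(t,Y_{n,j})-m(t)\big\},\qquad a>0 .
\]
It is affine invariant, so we always take $P$ to be \emph{standardized}, that is, $\E X=0$ and $\E XX^\top=\Id$. Its population counterpart is
\[
\Delta_a=\int z^2(t)\,w_a(t)\dd t,\qquad z(t)=\E\big[\|X\|^2\CS(t,X)\big]-m(t).
\]
Let $Z$ be the smooth centred Gaussian process on $\R^d$ with covariance $\int h(x,s)h(x,t)\varphi(x)\dd x$, where
\begin{equation}\label{eq:h}
h(x,t)=\|x\|^2\CS(t,x)+\Delta_t\Big[\psi(t)\Big(1+t^\top x-\tfrac12(t^\top x)^2+\tfrac12\|t\|^2\Big)\Big].
\end{equation}
This is the function $h$ of \cite[Section 4]{DEH} in compact form. From a Hilbert space central limit theorem, \cite[Theorem 4.1]{DEH} deduces that under $H_0$, for each fixed $a$,
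\begin{equation}\label{eq:old}
T_{n,a}\ \stackrel{\mathcal D}{\longrightarrow}\ T_{\infty,a}:=\int Z^2(t)\,w_a(t)\dd t .
\end{equation}
Limit laws under contiguous and fixed alternatives are obtained there as well, again for fixed $a$ and without rates. The authors recommend small values such as $a=0.25$, and they note the lack of a reliable data-driven choice in the multivariate case.

We strengthen \eqref{eq:old} as follows. Write $d_K$ for the Kolmogorov distance, and put
\begin{equation}\label{eq:Tstar}
\omega_a=\Big(\frac\pi a\Big)^{d/2}-\Big(\frac\pi{a+1}\Big)^{d/2},\qquad
T^*_{n,a}=T_{\infty,a}-\mathbf 1\{a\le1\}\,\frac{\omega_a}{\sqrt n}\,\Delta Z(0).
\end{equation}
\begin{enumerate}
\item Under $H_0$, we have $\sup_{a>0}d_K(T_{n,a},T^*_{n,a})=n^{-1/2+o(1)}$ (Theorem \ref{thm:BE}). The correction in \eqref{eq:Tstar} is needed: $d_K(T_{n,a_n},T_{\infty,a_n})\to0$ if and only if $na_n^{d/2}\to\infty$ (Corollary \ref{cor:thr}).
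\item The whole process $(T_{n,a})_{a>0}$ can be coupled with a Gaussian chaos at a polynomial rate (Theorem \ref{thm:main}). This holds under $H_0$ and uniformly over alternatives whose densities are uniformly bounded and rapidly decreasing. No smoothness is required.
\item Under $H_0$, the supremum of the standardized statistic over all $a>0$ has a Gumbel limit (Theorem \ref{thm:gumbel}). Among the alternatives just described, the associated test attains the optimal adaptive separation rate for smoothness $s\ge d/4$ (Theorem \ref{thm:adapt}).
\end{enumerate}
Under $H_0$ these results need no further assumption. Under alternatives, our condition on the density is stronger than the condition $\E\|X\|^4<\infty$ that suffices in \cite{DEH} for fixed $a$.

Several lines of earlier work are close to ours. Asymptotic normality of $L^2$-statistics with a shrinking bandwidth is classical \cite{Hall}, and it was studied for tests based on scaled residuals in \cite{Gur,T07}. Li and Yuan \cite{LY} maximize a studentized Gaussian kernel $U$-statistic for a simple hypothesis over a prescribed range of bandwidths and obtain adaptive tests. Imai and Koike \cite{IK} refine this by a Gaussian approximation for maxima of $U$-statistics. Limits of Darling--Erd\H os type \cite{DE} for suprema over bandwidths are known for kernel estimators \cite{AK}. A degenerate $U$-statistic with a fixed kernel and no estimated parameters can be approximated by a Gaussian quadratic form at the rate $1/n$ under suitable conditions \cite{BG}, whereas for kernels that change with $n$ the rate may be as slow as $n^{-1/12}$ \cite{HLDG,HO}. In our setting the parameters are estimated, the diagonal of the kernel is random and dominates for small $a$, and the bandwidth is unrestricted.

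Section \ref{sec:scale} introduces a scaling that keeps $T_{n,a}$ under control at both ends of the parameter range. Section \ref{sec:basic} contains the strong approximation. The null distribution is treated in Section \ref{sec:null}, the supremum in Section \ref{sec:sup}, and power in Section \ref{sec:alt}. After some closing remarks, Appendix \ref{sec:app} supplies the longer proofs.

We put $\la x\ra=1+\|x\|$. The letters $c,C,r$ denote positive constants that may change from line to line. They do not depend on $n$, on $a$, or on the member $P$ of the family under consideration. Inequalities are meant for sufficiently large $n$. The $L^p$-norm of a random variable, or of a function with respect to $P$ or $P\otimes P$, is $\|\cdot\|_p$. Following \cite{EKY}, we write $A\prec B$ or $A=O_\prec(B)$ if, for all $\eps,p>0$,
\[
\PP(|A|>n^\eps B)\le C_{\eps,p}\,n^{-p}.
\]
This relation is stable under products and under maxima of polynomially many variables.

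\section{A common scale for the limits $a\to\infty$ and $a\to0$}\label{sec:scale}

Put
\[
v_a=\Big(\frac a{1+a}\Big)^{d/2},\quad \lambda_a=(1+a)\Big(\frac a\pi\Big)^{d/2},\quad \kappa_a=\lambda_a\omega_a=(1+a)(1-v_a),
\]
\[
Q_n(a)=\lambda_aT_{n,a},\qquad D_a=\lambda_a\Delta_a .
\]
Notice that $c\le\kappa_a\le C$. By \cite[Section 2]{DEH}, $Q_n(a)$ tends to a multiple of a skewness statistic as $a\to\infty$, and almost surely to Mardia's kurtosis $b_{2,d}=n^{-1}\sum_j\|Y_{n,j}\|^4$ as $a\to0$.

We write $Q_n(a)$ as a $V$-statistic with an estimated parameter. For $\theta=(b,A)$, where $b\in\R^d$ and $A$ is a symmetric matrix, let $\Sigma_\theta=\Id+A-bb^\top$. If $\Sigma_\theta$ is positive definite, let $x_\theta=\Sigma_\theta^{-1/2}(x-b)$. With
\[
\tau(x)=(x,\,xx^\top-\Id),\qquad \widehat\theta=\frac1n\sum_{j=1}^n\tau(X_j),
\]
we have $Y_{n,j}=(X_j)_{\widehat\theta}$. Put $F_x(t)=\|x\|^2\CS(t,x)-m(t)$ and
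\[
B_a(F,F')=\lambda_a\int FF'w_a\dd t-(1+a)v_aF(0)F'(0),\qquad H_{a,\theta}(x,y)=B_a(F_{x_\theta},F_{y_\theta}).
\]
The second term of $B_a$ keeps the kernel bounded as $a\to\infty$. It has no effect on the statistic.

\begin{lemma}\label{lem:pos}
Let $\nu$ be a signed measure of total mass one with $\int\la x\ra^2\dd|\nu|<\infty$, and let $\theta=\int\tau\dd\nu$. If $\Sigma_\theta$ is positive definite, then
\[
\iint H_{a,\theta}\dd\nu\dd\nu=\lambda_a\int\Big(\int F_{x_\theta}(t)\,\nu(\mathrm dx)\Big)^2w_a(t)\dd t\ \ge0 .
\]
In particular, $Q_n(a)=n^{-1}\sum_{i,j=1}^nH_{a,\widehat\theta}(X_i,X_j)$ and $D_a=\E H_{a,0}(X_1,X_2)$.
\end{lemma}

\begin{proof}
Use the bilinearity of $B_a$ and $\int F_{x_\theta}(0)\dd\nu=\int\|x_\theta\|^2\dd\nu-d=0$.
\end{proof}

Evaluating a Gaussian integral gives $B_a(\CS(\cdot,x),\CS(\cdot,y))=K_a(x-y)$, where
\[
K_a(x)=(1+a)\big(e^{-\|x\|^2/(4a)}-v_a\big),\qquad K_a(0)=\kappa_a .
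\]
We call a family of symmetric kernels $k=k_a$ \emph{local} if
\[
|k(x,y)|\le C\la x\ra^r\la y\ra^r\big(v_a+e^{-c\|x-y\|^2/a}\big),\qquad a>0,\ x,y\in\R^d .
\]
Fix $\theta_0>0$ such that the eigenvalues of $\Sigma_\theta$ lie in $[1/2,2]$ whenever $\|\theta\|\le\theta_0$.

\begin{lemma}\label{lem:kernel}
Let $\partial$ be a finite, possibly empty, product of operators $a\partial_a$ and of partial derivatives with respect to $\theta$. Uniformly in $\|\theta\|\le\theta_0$, the following holds.
\begin{enumerate}
\item[a)] The kernel $\partial H_{a,\theta}$ is local.
\item[b)] $\big|\partial\{H_{a,\theta}(x,y)-\|x_\theta\|^2\|y_\theta\|^2K_a(x_\theta-y_\theta)\}\big|\le Cv_a\la x\ra^r\la y\ra^r$.
\item[c)] If $a\ge1$, then $|\partial_a\partial H_{a,\theta}(x,y)|\le Ca^{-2}\la x\ra^r\la y\ra^r$ and $|\partial_a\kappa_a|\le Ca^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_2(y)=\|y\|^2\varphi(y)$ and $R_a=K_a*\varphi_2$. Since $m(t)=\int\CS(t,y)\varphi_2(y)\dd y$,
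\[
H_{a,0}(x,y)=\|x\|^2\|y\|^2K_a(x-y)-\|x\|^2R_a(x)-\|y\|^2R_a(y)+\int R_a\varphi_2\dd x .
\]
Suppose that $a\ge1$, so that $v_a\ge2^{-d/2}$. Put $u=1/a$ and $N(u,x)=e^{-u\|x\|^2/4}-(1+u)^{-d/2}$. As $N(0,x)=0$, we have $K_a(x)=(1+u)\int_0^1(\partial_uN)(su,x)\dd s$. Hence each derivative of $K_a$ and $R_a$ with respect to $(u,x)$ is bounded by $C\la x\ra^r$. All three claims follow, because $a\partial_a=-u\partial_u$ and $\partial_a=-a^{-2}\partial_u$.

Suppose that $a\le1$, so that $v_a\asymp a^{d/2}$. Then
\[
R_a(x)=(1+a)\Big(a^{d/2}\int e^{-\|y\|^2/4}\varphi_2(x+\sqrt a\,y)\dd y-d\,v_a\Big).
\]
This expression remains $O(v_a)$ under $a\partial_a$ and under differentiation in $x$, which proves b). For a), each derivative $\partial$ of $\exp\{-(x-y)^\top\Sigma_\theta^{-1}(x-y)/(4a)\}$ is bounded by a polynomial in $\|x-y\|^2/a$ times $e^{-\|x-y\|^2/(8a)}$.
\end{proof}

\section{A basic strong approximation}\label{sec:basic}

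A family $\cP$ of standardized laws is called \emph{admissible} if its members have densities $f$ with
\[
\sup_{P\in\cP}\ \sup_{x\in\R^d}\ \la x\ra^pf(x)<\infty\qquad\text{for every }p>0 .
\]
A single law is admissible if it forms an admissible family. We fix such a family, and constants may depend on it.

The Hoeffding components of a symmetric kernel $k$ under $P$ are $k^{(0)}=\E k(X_1,X_2)$,
\[
k^{(1)}(x)=\E k(x,X)-k^{(0)},\qquad k^{(2)}(x,y)=k(x,y)-k^{(1)}(x)-k^{(1)}(y)-k^{(0)} .
\]
The kernel is \emph{degenerate} if $k=k^{(2)}$. Let $H=H_{a,0}$, and let dots denote derivatives with respect to $\theta$ at $0$. With $\beta(\theta)=\E\|X_\theta\|^4$ and $\beta=\beta(0)$, define
\begin{align*}
\ell_a(x)&=2H^{(1)}(x)+\dot H^{(0)}\tau(x),\\
g_a(x,y)&=H^{(2)}(x,y)+\dot H^{(1)}(x)\tau(y)+\dot H^{(1)}(y)\tau(x)+\tfrac12\ddot H^{(0)}[\tau(x),\tau(y)],\\
\chi(x)&=\|x\|^4-\beta+\dot\beta\,\tau(x),\qquad e_a=\E g_a(X,X).
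\end{align*}
The functions $\ell_a$ and $\chi$ are centred, and $g_a$ is degenerate. Moreover, $\chi$ is the influence function of $b_{2,d}$. Fluctuations will be measured by
\[
\rho_n(a)=\big(v_a+1/n\big)^{1/2},\qquad \sigma_n(a)=\big(\rho_n^2(a)+nv_aD_a\big)^{1/2}.
\]
Under $H_0$ these scales coincide, and Section \ref{sec:null} shows that they give the exact order of the fluctuations of $Q_n(a)$.

\begin{prop}\label{prop:exp}
For $a>0$ and $P\in\cP$, we have $Q_n(a)-\widetilde Q_n(a)\prec n^{-1/2}\rho_n(a)$, where
\[
\widetilde Q_n(a)=nD_a+e_a+\sum_{j=1}^n\ell_a(X_j)+\frac1n\sum_{i\ne j}g_a(X_i,X_j)+\frac{\kappa_a}n\sum_{j=1}^n\chi(X_j).
\]
Furthermore, $e_a=\kappa_a\beta+O(v_a)$ and $b_{2,d}=\beta+n^{-1}\sum_j\chi(X_j)+O_\prec(1/n)$. Uniformly in $a$ and $P$,
\begin{equation}\label{eq:rough}
Q_n(a)=nD_a+\kappa_a\beta+O_\PP(\sigma_n(a)).
\end{equation}
\end{prop}

Let $W$ be an isonormal Gaussian process on $L^2(P)$, with single and double Wiener--It\^o integrals $I_1=W$ and $I_2$. The Gaussian counterpart of $\widetilde Q_n$ is
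\begin{equation}\label{eq:G}
G_n(a)=nD_a+e_a+\sqrt n\,I_1(\ell_a)+I_2(g_a)+\frac{\kappa_a}{\sqrt n}\,I_1(\chi).
\end{equation}
By Lemma \ref{lem:kernel}, this process is infinitely differentiable in quadratic mean, and we use a version with smooth paths.

\begin{theorem}\label{thm:main}
Let $\cP$ be admissible. There is a constant $C$ such that, for every $n\ge d+1$ and $P\in\cP$, the sample $X_1,\ldots,X_n$ and the process $W$ can be defined on one probability space in such a way that
\[
\PP\bigg(\sup_{0<a<\infty}\frac{|\lambda_aT_{n,a}-G_n(a)|}{\sigma_n(a)}>Cn^{-1/17}\bigg)\le Cn^{-1/17}.
\]
\end{theorem}

Both results are proved in Appendix \ref{sec:app}.

\begin{remark}
For fixed $a$ and a fixed admissible alternative, the theorem shows that $\sqrt n(T_{n,a}/n-\Delta_a)$ converges in distribution to $I_1(\ell_a)/\lambda_a$, as in \cite[Theorem 6.5]{DEH}. Since the bound is uniform in $P$, it also covers admissible alternatives that approach $H_0$ at an arbitrary speed.

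No lower bound on $a$ is needed for the following reason. A pair of very close observations contributes a term of order $1/n$ to $Q_n(a)$, whereas the diagonal alone fluctuates on the scale $n^{-1/2}$. Close pairs therefore never produce a Poisson regime.
\end{remark}

\section{The null distribution of $T_{n,a}$}\label{sec:null}

In this section and the next one, $P=\mathrm N_d(0,\Id)$. We realize the process $Z$ as $Z(t)=I_1(h(\cdot,t))$.

\begin{prop}\label{prop:null}
Under $H_0$, we have $D_a=0$, $\ell_a=0$, and
\begin{equation}\label{eq:gnull}
g_a(x,y)=\lambda_a\int h(x,t)h(y,t)w_a(t)\dd t,\qquad G_n(a)=\lambda_a\Big(T_{\infty,a}-\frac{\omega_a}{\sqrt n}\Delta Z(0)\Big).
\end{equation}
The variable $-\Delta Z(0)=I_1(\chi)$ has variance $8d(d+2)$ and is uncorrelated with $T_{\infty,a}$. Moreover, $\Var(\lambda_aT_{\infty,a})=2\|g_a\|_2^2\asymp v_a$ on $(0,\infty)$. For $a,b\le1$,
\begin{equation}\label{eq:cov}
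\la g_a,g_b\ra=c_0\Big(\frac{4\pi ab}{a+b}\Big)^{d/2}+O\big((ab)^{d/4}\max(a,b)^{1/4}\big),\qquad c_0=\frac{d(d+2)(d+4)(d+6)}{16\,(4\pi)^{d/2}} .
\end{equation}
\end{prop}

\begin{proof}
Let $\overline F_\theta=\E F_{X_\theta}$, so that $\overline F_0=0$. By bilinearity,
\[
H^{(0)}_{a,\theta}=B_a(\overline F_\theta,\overline F_\theta),\qquad H^{(1)}_{a,\theta}(x)=B_a(F_{x_\theta}-\overline F_\theta,\overline F_\theta),\qquad H^{(2)}(x,y)=B_a(F_x,F_y).
\]
Differentiation gives $\ell_a=0$ and $g_a(x,y)=B_a\big(F_x+\dot{\overline F}\tau(x),F_y+\dot{\overline F}\tau(y)\big)$. Now $\overline F_\theta(t)+m(t)=-\Delta_t\E\,\CS(t,X_\theta)$, and the derivative of $\E\,\CS(t,X_\theta)$ at $\theta=0$ in the direction $(b,A)$ is $\psi(t)(t^\top At/2-t^\top b)$. Hence $F_x+\dot{\overline F}\tau(x)=h(x,\cdot)$. From \eqref{eq:h},
\[
h(x,0)=0,\quad \nabla_th(x,0)=(\|x\|^2-d-2)x,\quad -\Delta_th(x,0)=\|x\|^4-2(d+2)\|x\|^2+d(d+2)=\chi(x).
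\]
This gives the formula for $g_a$. Together with $Z^2(t)=\E Z^2(t)+I_2(h(\cdot,t)\otimes h(\cdot,t))$, it gives the formula for $G_n$. The moments of the $\chi^2_d$-law yield $\|\chi\|_2^2=8d(d+2)$.

For $a\le1$, Lemma \ref{lem:kernel} b) and Lemma \ref{lem:local} a) show that $g_a$ differs from $\|x\|^2\|y\|^2e^{-\|x-y\|^2/(4a)}$ by $O(v_a+a\sqrt{v_a})$ in $L^2$. With $u=ab/(a+b)$, the scalar product of two of the latter kernels is $(4\pi u)^{d/2}\{\int\|x\|^8\varphi^2\dd x+O(\sqrt u)\}$. The integral equals $c_0$, and \eqref{eq:cov} follows.

Finally, $\|g_a\|_2$ is bounded, positive and continuous in $a$. As $a\to\infty$, $g_a(x,y)$ tends to the nonzero kernel $\frac12\nabla_th(x,0)^\top\nabla_th(y,0)$. Fatou's lemma and \eqref{eq:cov} now give $\|g_a\|_2^2\asymp v_a$.
\end{proof}

Thus the variable $T^*_{n,a}$ in \eqref{eq:Tstar} equals $G_n(a)/\lambda_a$ for $a\le1$, and $T_{\infty,a}$ for $a>1$. For one value of $a$ at a time, we obtain a much better rate than in Theorem \ref{thm:main}, and its exponent is exact.

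\begin{theorem}\label{thm:BE}
Under $H_0$, for every $\eps>0$ and all sufficiently large $n$,
\[
n^{-1/2-\eps}\ \le\ \sup_{a>0}\ \sup_{x\in\R}\ \big|\PP(T_{n,a}\le x)-\PP(T^*_{n,a}\le x)\big|\ \le\ n^{-1/2+\eps}.
\]
\end{theorem}

The proof is given in Appendix \ref{sec:app}. We can now determine the range of validity of \eqref{eq:old}. Let $\Phi$ be the standard normal distribution function, and let $0<\alpha<1$.

\begin{corollary}\label{cor:thr}
Let $(a_n)$ be any positive sequence. Under $H_0$, $d_K(T_{n,a_n},T_{\infty,a_n})\to0$ if and only if $na_n^{d/2}\to\infty$. If $na_n^{d/2}\to\Lambda\in[0,\infty)$, the probability that $T_{n,a_n}$ exceeds the $(1-\alpha)$-quantile of $T_{\infty,a_n}$ tends to
\[
1-\Phi\bigg(\Phi^{-1}(1-\alpha)\sqrt{\frac{\Lambda}{\Lambda+c_d}}\bigg),\qquad c_d=\frac{2^{6+d/2}}{(d+4)(d+6)} .
\]
\end{corollary}

\begin{proof}
By passing to subsequences, we may assume that either $\inf_na_n>0$ or $a_n\to0$. The first case is covered by \eqref{eq:case1} in the appendix.

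In the second case, the operator norm of $g_a$ is $O(v_a)=o(\|g_a\|_2)$ by Lemma \ref{lem:local} b). For $j\ge3$, the $j$th cumulant of a variable $I_1(l)+I_2(k)$ of unit variance is at most $C_j\|k\|_{\rm op}^{j-2}$ in modulus. Therefore $T_{\infty,a_n}$ and $T^*_{n,a_n}$ are both asymptotically normal. They have the same mean, and Proposition \ref{prop:null} gives
\[
\frac{\Var T^*_{n,a_n}}{\Var T_{\infty,a_n}}=1+\frac{8d(d+2)+o(1)}{2c_0\,n(2\pi a_n)^{d/2}}=1+\frac{c_d+o(1)}{na_n^{d/2}} .
\]
Both assertions now follow from Theorem \ref{thm:BE}.
\end{proof}

\begin{remark}
The condition matters at ordinary sample sizes. For the recommended value $a=0.25$, with $d=10$ and $n=100$, we have $na^{d/2}<0.1$, whereas $c_{10}>9$.
\end{remark}

\section{The supremum over all tuning parameters}\label{sec:sup}

Theorem \ref{thm:main} allows us to let the data select $a$. Define
\[
M_n=\sup_{a>0}\frac{|T_{n,a}-\E T_{\infty,a}|}{\varsigma_{n,a}},\qquad \varsigma_{n,a}^2=\Var T_{\infty,a}+\frac{8d(d+2)\,\omega_a^2}{n}.
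\]
The mean $\E T_{\infty,a}$ and the variance $\Var T_{\infty,a}$ are integrals of polynomials against Gaussian functions, and they depend only on $a$ and $d$. By Proposition \ref{prop:null}, $\lambda_a\varsigma_{n,a}\asymp\rho_n(a)$. Hence $M_n$ is finite almost surely. It is affine invariant, so its null distribution depends only on $n$ and $d$.

\begin{theorem}\label{thm:gumbel}
Under $H_0$, for every $x\in\R$,
\[
\lim_{n\to\infty}\PP\big(M_n^2-2\log\log n+\log(2\pi^2d)\le x\big)=\exp\big(-e^{-x/2}\big).
\]
\end{theorem}

The proof is given in Appendix \ref{sec:app}. The range of $a$ need not be truncated, because the standardized statistic settles at the standardized kurtosis once $a$ is well below $n^{-2/d}$.

\section{Alternatives and consistency}\label{sec:alt}

In this section, tests reject for large values and use the exact $(1-\alpha)$-quantile under $H_0$. For an admissible law with density $f$, Plancherel's theorem shows that, as $a\downarrow0$,
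\[
\Delta_a\ \uparrow\ \Delta_0:=\int z^2(t)\dd t=(2\pi)^d\int\|x\|^4\big(f(x)-\varphi(x)\big)^2\dd x<\infty .
\]
We fix a smooth function $q$ with support in $(0,1)^d$ that is orthogonal to all polynomials of degree at most two and satisfies $\int\|x\|^4q(x)\dd x=1$. One may take a multiple of $\Delta\Delta q_0$, where $q_0$ is a smooth density with support in $(0,1)^d$.

The threshold of Corollary \ref{cor:thr} also decides consistency, even with exact critical values.

\begin{theorem}\label{thm:cons}
Let $a_n\to0$. If $na_n^{d/2}\to\infty$, the test based on $T_{n,a_n}$ is consistent against every admissible non-normal law. Otherwise, there is an admissible non-normal law against which its power tends to zero along a subsequence.
\end{theorem}

\begin{proof}
By \eqref{eq:rough}, the critical value of $Q_n(a_n)$ tends to $d(d+2)$. Under an alternative, $nD_{a_n}\sim n(a_n/\pi)^{d/2}\Delta_0$ with $\Delta_0>0$. If this tends to infinity, then so does $Q_n(a_n)$ in probability, again by \eqref{eq:rough}.

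Suppose that $na_n^{d/2}\le\Lambda$ along a subsequence. For small $\eps>0$, the function $f=\varphi-\eps q$ is an admissible density with $\beta=d(d+2)-\eps$ and $\Delta_0\le C\eps^2$. Along the subsequence, $\sigma_n(a_n)\to0$ and
\[
Q_n(a_n)\le d(d+2)-\eps+C\Lambda\eps^2+o_\PP(1).
\]
It remains to choose $\eps$ with $C\Lambda\eps<1$.
\end{proof}

A deficit in kurtosis can thus cancel the signal in $T_{n,a}$. The two-sided statistic $M_n$ detects such a deficit as $a\to0$, and this leads to adaptivity. Put $\eps_n=\sqrt{\log\log n}/n$ and
\[
\cP_n(s,b)=\Big\{P\in\cP:\ \int\|t\|^{2s}z^2(t)\dd t\le1,\quad \Delta_0\ge b\,\eps_n^{4s/(4s+d)}\Big\}.
\]
The first condition is a Sobolev bound of order $s$ on $\|x\|^2(f(x)-\varphi(x))$. The rate is the one known from other adaptive testing problems \cite{Spo,Ing}, and part b) below follows the mixture argument of those papers.

\begin{theorem}\label{thm:adapt}
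Let $\cP$ be admissible.
\begin{enumerate}
\item[a)] There is $b_1<\infty$ such that the power of the test based on $M_n$ tends to one uniformly on $\bigcup_{s\ge d/4}\cP_n(s,b_1)$.
\item[b)] Suppose that $\cP$ contains all standardized densities $f\le2\varphi$, and let $d/4\le s_1<s_2<\infty$. There is $b_0>0$ such that, for every sequence of level-$\alpha$ tests of $H_0$, the infimum of the power on $\bigcup_{s_1\le s\le s_2}\cP_n(s,b_0)$ is at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $P\in\cP_n(s,b_1)$ and $a=\eps_n^{4/(4s+d)}\le1$. As $s\ge d/4$, we have $a^{d/2}\ge1/n$ and thus $\rho_n(a)\asymp a^{d/4}$. Restricting the integral to $a\|t\|^2\le1$ gives $\Delta_a\ge e^{-1}(\Delta_0-a^s)\ge e^{-1}(b_1-1)a^s$. Hence
\[
x_n:=\frac{nD_a}{\rho_n(a)}\ge c(b_1-1)\,na^{s+d/4}=c(b_1-1)\sqrt{\log\log n}.
\]
The definition of $M_n$, used at this $a$ and in the limit $a\to0$, yields
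\[
|Q_n(a)-\kappa_ad(d+2)|\le C\rho_n(a)(M_n+1),\qquad |b_{2,d}-d(d+2)|\le Cn^{-1/2}M_n .
\]
We have $b_{2,d}=\beta+O_\PP(n^{-1/2})$ and $\sigma_n(a)\le C\rho_n(a)(1+\sqrt{x_n})$. Therefore \eqref{eq:rough} gives $x_n\le CM_n+O_\PP(1+\sqrt{x_n})$, uniformly in $s$ and $P$. By Theorem \ref{thm:gumbel}, the critical value of $M_n$ is asymptotic to $\sqrt{2\log\log n}$. The claim follows for large $b_1$.

b) For an integer $j\ge1$, define $s=s(j)$ by $2^{-j(2s+d/2)}=\eps_n$. The set $\mathcal J$ of all $j$ with $s(j)\in[s_1,s_2]$ has cardinality of order $\log n$, and its elements are of order $\log n$. For $j\in\mathcal J$, a small constant $\delta>0$ and signs $\zeta_i$, put
\[
f_{j,\zeta}=\varphi+\sum_i\zeta_iq_{j,i},\qquad q_{j,i}(x)=\delta\,2^{-js}q(2^jx-i),\qquad i\in\{2^j,\ldots,2^{j+1}-1\}^d .
\]
For fixed $j$, the $q_{j,i}$ have disjoint supports in $[1,2]^d$. Thus $f_{j,\zeta}$ is a standardized density bounded by $2\varphi$, and $\Delta_0\ge c\delta^22^{-2js}=c\delta^2\eps_n^{4s/(4s+d)}$. By Plancherel's theorem, $\int\|t\|^{2p}z^2\dd t\le C\delta^22^{2j(p-s)}$ for the integers $0\le p\le\lceil s_2\rceil$. H\"older's inequality extends this to $p=s$. For small $\delta$, it follows that $f_{j,\zeta}\in\cP_n(s,c\delta^2)$.

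Choose $j$ and $\zeta$ uniformly at random, and let $L_n$ be the likelihood ratio of the resulting mixture with respect to the standard normal sample. It suffices to prove $\E_{H_0}L_n^2\to1$. Given two levels $j,j'$, let $A$ be the matrix with entries $n\int q_{j,i}q_{j',i'}/\varphi$. The contribution of these levels to the second moment is
\[
\E(1+\zeta^\top A\zeta'/n)^n\le\E\exp(\zeta^\top A\zeta').
\]
For fixed $j$, the functions $\sqrt n\,q_{j,i}$ are orthogonal in $L^2(1/\varphi)$, with squared norms at most $\alpha_j^2=C\delta^22^{-jd/2}\sqrt{\log\log n}$. Hence $\|A\|_{\rm op}\le\alpha_j\alpha_{j'}\to0$. As $A$ has rank at most $2^{d\min(j,j')}$, for small $\delta$ we obtain
\[
\operatorname{tr}(AA^\top)\le\tfrac12\,2^{-|j-j'|d/2}\log\log n .
\]
Replacing the signs by standard normal variables does not decrease the exponential moment. The contribution is therefore at most
\[
\det(\mathrm I-AA^\top)^{-1/2}\le\exp\{\operatorname{tr}(AA^\top)\}\le1+2^{-|j-j'|d/2}\sqrt{\log n},
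\]
where the last step uses convexity. Averaging over $j,j'\in\mathcal J$ gives $\E_{H_0}L_n^2\le1+C/\sqrt{\log n}$.
\end{proof}

\section{Concluding remarks}

The exponent $1/2$ in Theorem \ref{thm:BE} is exact for the approximation \eqref{eq:Tstar}, but we have not removed the factors $n^{\pm\eps}$. We make no claim of optimality for the exponent $1/17$ in Theorem \ref{thm:main}. Convergence in theorems of Darling--Erd\H os type is usually slow, so critical values of $M_n$ should be simulated in practice. We have not studied the finite-sample power of this test. It would also be of interest to let $d$ grow with $n$, and to find the weakest tail condition under which Theorem \ref{thm:main} remains true.

\appendix
\section{Proofs and auxiliary results}\label{sec:app}

We abbreviate $v=v_a$, $\rho=\rho_n(a)$ and $\sigma=\sigma_n(a)$. The following known facts will be used.

\medskip\noindent\emph{Moment inequalities.} Let $p\ge2$. For a centred function $l$ and a degenerate symmetric kernel $k=k(X_1,X_2)$,
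\begin{align}
\E\Big|\sum_{i\le N}l(X_i)\Big|^p&\le C_p\big\{N^{p/2}\|l\|_2^p+N\|l\|_p^p\big\},\label{eq:ros1}\\
\E\Big|\sum_{i\ne j\le N}k(X_i,X_j)\Big|^p&\le C_p\big\{N^p\|k\|_2^p+N^{1+p/2}\,\E\big(\E[k^2\mid X_1]\big)^{p/2}+N^2\|k\|_p^p\big\}.\label{eq:ros2}
\end{align}
The first is Rosenthal's inequality. For the second, see \cite[Proposition 2.1, (2.18) and Section 2.5]{GLZ}. For centred i.i.d.\ elements $\xi_i$ of a Hilbert space, $\E\|\sum_{i\le N}\xi_i\|^p\le C_pN^{p/2}\E\|\xi_1\|^p$. For smooth functions on the line,
\begin{equation}\label{eq:sob}
\sup_{[i,i+1]}|F|^p\le C_p\int_i^{i+1}\big(|F|^p+|F'|^p\big).
\end{equation}

\noindent\emph{Coupling by smooth functions.} Let $\delta>0$, and let $U,U'$ be random vectors in $\R^N$. Suppose that $|\E F(U)-\E F(U')|\le\delta'$ for all bounded smooth $F$ whose partial derivatives of order $j\in\{1,2,3\}$ are bounded by $\delta^{-j}$. Then there is a coupling with
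\begin{equation}\label{eq:strassen}
\PP\big(\max_i|U_i-U_i'|>2\delta\big)\le C\delta',
\end{equation}
where $C$ is absolute. Indeed, let $A^\delta$ be the closed $\delta$-neighbourhood of a closed set $A$ in the maximum norm. Convolving its indicator with a product mollifier on $[-\delta,\delta]^N$ gives $\PP(U\in A)\le\PP(U'\in A^{2\delta})+C\delta'$, and Strassen's theorem \cite[Theorem 11.6.2]{Dud} applies. A coupling of functions of two random elements of Polish spaces extends to a coupling of these elements \cite[Lemma A1]{BP}.

\medskip\noindent\emph{Zaitsev's coupling} (\cite{Zai}, in the form \cite[(1.1)]{BM}). Let $S$ be a sum of independent centred vectors in $\R^N$ of norm at most $B$. For each $\delta>0$, it can be coupled with a centred Gaussian vector $S'$ having the same covariance matrix so that, with absolute constants,
\begin{equation}\label{eq:zai}
\PP(\|S-S'\|>\delta)\le CN^2\exp\{-c\delta/(N^2B)\}.
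\end{equation}

\begin{lemma}\label{lem:local}
Let $k$ be local, $P\in\cP$ and $p\ge1$.
\begin{enumerate}
\item[a)] $\E|k(x,X)|^p\le Cv\la x\ra^r$. Hence $|k^{(0)}|\le Cv$, $|k^{(1)}(x)|\le Cv\la x\ra^r$, and $k^{(2)}$ is local.
\item[b)] $\E|k(X_1,X_2)\phi_1(X_1)\phi_2(X_2)|\le Cv\|\phi_1\|_2\|\phi_2\|_2$ for all $\phi_1,\phi_2\in L^2(P)$.
\item[c)] If $k$ is degenerate, then
\[
\Big\|\sum_{i\le N}k(X,X_i)\Big\|_p\le C(\sqrt{Nv}+1),\qquad \Big\|\sum_{i\ne j\le N}k(X_i,X_j)\Big\|_p\le C(N\sqrt v+1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts a) and b) are clear for $a\ge1$. For $a\le1$, part a) holds because $\la y\ra^rf(y)$ is bounded and integrable, and $\int e^{-c\|y\|^2/a}\dd y\le Cv$. In b), the term $v$ in the definition of locality is handled by the Cauchy--Schwarz inequality. For the Gaussian term, use Young's convolution inequality and $\int(\la x\ra^r\phi_if)^2\dd x\le C\|\phi_i\|_2^2$. Part c) follows from a), from \eqref{eq:ros1} applied conditionally on $X$, and from \eqref{eq:ros2}.
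\end{proof}

In particular, $(a\partial_a)^jg_a$ is local, $|(a\partial_a)^j\ell_a(x)|\le Cv\la x\ra^r$ and $|(a\partial_a)^jD_a|\le Cv$ for each $j\ge0$. The next lemma shows that the linear term is small whenever $D_a$ is small. It rests on the familiar bound for the derivative of a nonnegative function by the square root of that function (Glaeser's inequality).

\begin{lemma}\label{lem:ell}
We have $\|\ell_a\|_2^2\le CvD_a$ and $|\ell_a(x)|\le C\min(v,\sqrt{D_a})\la x\ra^r$.
\end{lemma}

\begin{proof}
For a signed measure $\nu$ of total mass zero, put $\vartheta=\int\tau\dd\nu$ and
\[
\Psi(u)=\iint H_{a,u\vartheta}\dd(P+u\nu)\dd(P+u\nu).
\]
Then $\Psi(0)=D_a$ and $\Psi'(0)=\int\ell_a\dd\nu$, and $\Psi\ge0$ by Lemma \ref{lem:pos}. Suppose that $|\Psi''|\le A$ on $[-c,c]$ and $D_a\le A$. Taylor's formula gives $|\Psi'(0)|\le D_a/u+Au/2$ for $0<u\le c$, and hence $|\Psi'(0)|\le C\sqrt{AD_a}$.

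For $\mathrm d\nu=\phi\dd P$ with $\E\phi(X)=0$ and $\|\phi\|_2=1$, Lemma \ref{lem:kernel} a) and Lemma \ref{lem:local} b) allow $A=Cv$. This proves the first bound. For $\nu=\la x\ra^{-r}(\delta_x-P)$ with $r$ large, we may take $A=C$, which gives $|\ell_a(x)|\le C\sqrt{D_a}\la x\ra^r$. The bound with $v$ was noted above.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:exp}}\\[1mm]
The approach is the usual one for $V$-statistics with estimated parameters (cf.\ \cite{dWR}), with bounds that are uniform in $a$. We have $\|\widehat\theta\|\prec n^{-1/2}$ and $\max_j\la X_j\ra\prec1$. Expand $H_{a,\widehat\theta}$ around $\theta=0$ up to order three. By Lemma \ref{lem:kernel} a), the remainder contributes $O_\prec(n\cdot n^{-2})$ to $Q_n(a)$, and $1/n\le n^{-1/2}\rho$. For each derivative $k$ of $H$ that occurs,
\[
\frac1n\sum_{i,j}k(X_i,X_j)=nk^{(0)}+2\sum_jk^{(1)}(X_j)+\frac1n\sum_{i\ne j}k^{(2)}(X_i,X_j)+\frac1n\sum_jk^{(2)}(X_j,X_j).
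\]
By Lemma \ref{lem:local} and \eqref{eq:ros1}, these four terms are $O_\prec(nv)$, $O_\prec(\sqrt n\,v)$, $O_\prec(\rho)$ and $O_\prec(1)$. A derivative of order $p$ carries the factor $O_\prec(n^{-p/2})$. Since $v\le\rho$, the four contributions are $O_\prec(n^{-1/2}\rho)$ if $p\ge3$, $p\ge2$, $p\ge1$ and $p\ge2$, respectively. Inserting $\widehat\theta=n^{-1}\sum_j\tau(X_j)$ into the others, we obtain
\[
Q_n(a)=nD_a+\sum_j\ell_a(X_j)+\frac1n\sum_{i,j}g_a(X_i,X_j)+\frac1n\sum_j\dot H^{(2)}(X_j,X_j)\,\widehat\theta+O_\prec(n^{-1/2}\rho).
\]
By Lemma \ref{lem:kernel} b) and Lemma \ref{lem:local} a), $g_a(x,x)$ equals $\kappa_a\|x\|^4$, and $\dot H^{(2)}(x,x)$ equals $\kappa_a\partial_\theta\|x_\theta\|^4|_{\theta=0}$, up to errors $O(v\la x\ra^r)$. Hence $e_a=\kappa_a\beta+O(v)$ and
\begin{align*}
\frac1n\sum_jg_a(X_j,X_j)&=e_a+\frac{\kappa_a}n\sum_j(\|X_j\|^4-\beta)+O_\prec(n^{-1/2}v),\\
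\frac1n\sum_j\dot H^{(2)}(X_j,X_j)&=\kappa_a\dot\beta+O_\prec(v+n^{-1/2}).
\end{align*}
This proves the expansion of $Q_n(a)$. That of $b_{2,d}$ follows from a first-order expansion of $\|x_\theta\|^4$. Finally, Lemmas \ref{lem:local} and \ref{lem:ell} give $\Var\widetilde Q_n(a)\le C\sigma^2$, and thus \eqref{eq:rough}. \hfill$\square$

\medskip
From now on, put $l=(\sqrt n\,\ell_a+n^{-1/2}\kappa_a\chi)/\sigma$ and $k=g_a/\sigma$, and let
\begin{equation}\label{eq:U}
U(a)=\frac1{\sqrt n}\sum_jl(X_j)+\frac1n\sum_{i\ne j}k(X_i,X_j),\qquad U^G(a)=I_1(l)+I_2(k).
\end{equation}
These are $\widetilde Q_n(a)$ and $G_n(a)$, centred and divided by $\sigma$. We compare them by Lindeberg's method for multilinear forms \cite{Rot,HLDG}.

\begin{lemma}\label{lem:lind}
Let $U=(U(a_1),\ldots,U(a_N))$ with arbitrary $a_1,\ldots,a_N>0$, and define $U^G$ likewise. Let $F:\R^N\to\mathbb C$ have partial derivatives of order $j$ bounded by $F_j<\infty$, $j=1,2,3$. Then, for each $\eps>0$,
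\[
|\E F(U)-\E F(U^G)|\le C\big(NF_1n^{-1/2}+N^3F_3n^{-1/4+\eps}\big).
\]
Under $H_0$, the factor $n^{-1/4+\eps}$ may be replaced by $n^{-1/2}$.
\end{lemma}

\begin{proof}
Expand $l$ and $k$ in an orthonormal basis $(u_p)$ of the centred functions in $L^2(P)$. Then $U(a)$ is a multilinear form in the sequences $(u_p(X_j))_p$, $j=1,\ldots,n$, convergent in $L^2$. Replace these sequences one after another by $(W_j(u_p))_p$, where $W_1,\ldots,W_n$ are independent isonormal processes, independent of the sample. With $W=n^{-1/2}\sum_jW_j$, the final form equals $U^G(a)-n^{-1}\sum_jI_2^{W_j}(k)$. The last sum, including its factor $n^{-1}$, has $L^2$-norm $\sqrt{2/n}\,\|k\|_2\le Cn^{-1/2}$. This accounts for the first term of the bound.

In step $j$, a coordinate changes from $A_j+\phi_j(X_j)$ to $A_j+W_j(\phi_j)$, where
\[
\phi_j(x)=\frac{l(x)}{\sqrt n}+\frac2n\sum_{i<j}W_i(k(x,\cdot))+\frac2n\sum_{i>j}k(x,X_i),
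\]
and $(A_j,\phi_j)$ is independent of $(X_j,W_j)$. Given the other variables, both vectors of increments are centred and have the same covariance matrix. Moreover, $\E|W_j(\phi_j)|^3\le2\E|\phi_j(X_j)|^3$. Since $\sqrt{nv}+1\le2\sqrt n\,\sigma$, Lemma \ref{lem:local} gives
\[
\|\phi_j(X_j)\|_3\le\|\ell_a\|_3/\sigma+Cn^{-1/2}.
\]
By Taylor's formula, the $n$ steps together cost at most $CN^3F_3\{\sup_an\|\ell_a\|_3^3/\sigma^3+n^{-1/2}\}$.

Under $H_0$ we have $\ell_a=0$. In general, split the third moment according to whether $\la X\ra^r\le n^\eps$, and apply Lemma \ref{lem:ell}. As $n\|\ell_a\|_2^2\le C\sigma^2$, we get
\[
\frac{n\|\ell_a\|_3^3}{\sigma^3}\le Cn^\eps\,\frac{\min(v,\sqrt{D_a})}{\sigma}+\frac Cn\le Cn^\eps\min\big(v^{1/2},(nv)^{-1/2}\big)+\frac Cn\le Cn^{-1/4+\eps}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}\\[1mm]
We may assume that $n$ is large. Put $\delta=n^{-1/17}$, $\eps=1/500$ and $R=Q_n-G_n$.

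\emph{Step 1: a grid.} Consider the points $a_i=\exp(in^{-\eps})$, $i\in\mathbb Z$, that lie in $[n^{-9},n^4]$. There are $N\le n^{2\eps}$ of them. By Lemma \ref{lem:lind}, we may apply \eqref{eq:strassen} with $\delta'=C\delta^{-3}n^{7\eps-1/4}\le C\delta$. Together with Proposition \ref{prop:exp}, this yields a coupling for which
\begin{equation}\label{eq:grid}
|R(a_i)|\le3\delta\,\sigma_n(a_i)\quad\text{for all }i
\end{equation}
with probability $1-O(\delta)$.

\emph{Step 2: the range $n^{-8}\le a\le n^3$.} Fix an integer $J\ge3/\eps$. Lemma \ref{lem:kernel} a) gives $\sup_a|(a\partial_a)^JQ_n(a)|\prec n$, and $\|(a\partial_a)^jG_n(a)\|_2\le Cn$ for $j=J,J+1$. By \eqref{eq:sob}, with probability $1-O(1/n)$ we have $|(a\partial_a)^JR|\le n^2$ on $[n^{-9},n^4]$. On this event, Lagrange interpolation in the variable $\log a$ gives
\[
|R(a)|\le C\max_i|R(a_i)|+Cn^{2-J\eps},
\]
where the maximum is over the $J$ grid points nearest to $a$ on the logarithmic scale. The last term is at most $C/n\le C\delta\sigma_n(a)$.

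It remains to check that $\sigma_n(a_i)\le C\sigma_n(a)$ for these points. With $\eta=1/\log n$, they satisfy $(1-\eta/2)a\le a_i\le2a$. H\"older's inequality gives $\Delta_{a_i}\le\Delta_a^{1-\eta}\Delta_{a/2}^\eta$. Since $D_{a/2}\le C$, we obtain $D_{a_i}\le CD_a^{1-\eta}\le C(D_a+1/n)$, as required. Thus \eqref{eq:grid} implies $|R(a)|\le C\delta\sigma_n(a)$ on $[n^{-8},n^3]$.

\emph{Step 3: the range $a\ge n^3$.} By Lemma \ref{lem:kernel} c), $\sup_{a\ge1}a^2|\partial_aQ_n(a)|\prec n$ and $\E|\partial_aG_n(a)|\le Cna^{-2}$. Hence the oscillation of $R$ on $[n^3,\infty)$ is at most $1/n$ with probability $1-O(1/n)$. Also $|D_a-D_{n^3}|\le Cn^{-3}$, so that $\sigma_n(n^3)\le C\sigma_n(a)$. The bound of Step 2 therefore extends to this range.

\emph{Step 4: the range $a\le n^{-8}$.} Here $v+|\kappa_a-1|\le Cn^{-4}$ and $\sigma_n(a)\asymp n^{-1/2}$. If $\|\widehat\theta\|\le\theta_0$, Lemma \ref{lem:kernel} a), b) gives
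\[
\sup_{a\le n^{-8}}|Q_n(a)-b_{2,d}|\le\frac Cn\sum_{i,j}\la X_i\ra^r\la X_j\ra^r\Big(n^{-4}+\mathbf 1\{i\ne j\}e^{-cn^8\|X_i-X_j\|^2}\Big).
\]
The right-hand side has mean $O(n^{-3})$. The derivative of $\sqrt nI_1(\ell_a)+I_2(g_a)$ has $L^2$-norm at most $C(\sqrt n\,v+\sqrt v)/a\le Ca^{-3/4}$. So the oscillation of this process on $(0,n^{-8}]$ has mean $O(n^{-2})$. The oscillations of the other terms in \eqref{eq:G} have mean $O(n^{-3})$. Again, the oscillation of $R$ is at most $1/n$ with probability $1-O(1/n)$, and the bound of Step 2 extends. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:BE}}\\[1mm]
Fix a small $\eta>0$. We show that the supremum is $O(n^{-1/2+15d\eta})$. We repeatedly use the following elementary fact: if $A-A'\prec\delta$ and $B$ has a density bounded by $L$, then
\begin{equation}\label{eq:pert}
d_K(A,B)\le d_K(A',B)+Ln^\eta\delta+O(1/n).
\end{equation}

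\emph{Case 1: $v\ge n^{-\eta}$.} Then $1+1/a\le n^{2\eta}$. We work in the Hilbert space with norm
\[
\nn{F}^2=\lambda_a\int F^2w_a\dd t=(1+a)\pi^{-d/2}\int F^2(t/\sqrt a)\,e^{-\|t\|^2}\dd t ,
\]
so that $Q_n(a)=\nn{Z_n}^2$ and $\lambda_aT_{\infty,a}=\nn Z^2$. Since $Z_n(0)=0$, the process $\sqrt nZ_n$ is the sum of the functions $F_{x_\theta}-F_{x_\theta}(0)$, taken at $x=X_j$ and $\theta=\widehat\theta$. Their $\theta$-derivatives of order at most two are bounded by $C\|t\|\la t\ra\la x\ra^4$, and so have norm at most $Cn^{2\eta}\la x\ra^4$. Expand to first order in $\widehat\theta$, and replace the average of the first derivatives by its expectation. The Hilbert space moment inequality and the identity $F_x+\dot{\overline F}\tau(x)=h(x,\cdot)$ give
\[
\Big\|Z_n-\frac1{\sqrt n}\sum_jh(X_j,\cdot)\Big\|_*\prec n^{2\eta-1/2}.
\]

Next we reduce the dimension. The function $t\mapsto\sqrt{1+a}\,h(x,t/\sqrt a)$ vanishes at $0$, and its derivatives of order $j\ge1$ are bounded by $C_jn^{j\eta}\la x\ra^{j+2}$. Fix an integer $J\ge1/\eta$, and cover the ball $\|t\|\le n^\eta$ by a grid of cubes of side $n^{-2\eta}$. Replace the function by a Taylor polynomial of degree $J-1$ on each cube, and by zero outside the cubes. This changes $h(x,\cdot)$ by at most $Cn^{-1}\la x\ra^{J+2}$ in norm. Multiply the approximation by $\mathbf 1\{\la x\ra^{J+2}\le n^\eta\}$ and centre it. We obtain a centred $\xi(x)$ in a space of dimension $N\le Cn^{3d\eta}$ such that
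\[
\nn{\xi(x)}\le Cn^{2\eta},\qquad \E\nn{h(X,\cdot)-\xi(X)}^p\le C_pn^{-p}\quad\text{for all }p\ge2 .
\]
Put $Z'=I_1(\xi)$. By \eqref{eq:zai} and the moment inequality, there is a coupling with
\[
\nn{Z_n-Z'}+\nn{Z-Z'}\prec\delta:=n^{-1/2+(6d+3)\eta}.
\]

Suppose that $a\le1$. Since $\E\nn Z^2=e_a\le C$, both $Q_n(a)$ and $G_n(a)$ equal $\nn Z^2+O_\prec(\delta)$. The law of $\nn Z^2$ is that of $\sum_i\mu_i\gamma_i^2$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $g_a$ and the $\gamma_i$ are i.i.d.\ standard normal. Its density is at most $1/(2\mu_2)$. Since $w_a\ge w_1$, formula \eqref{eq:gnull} shows that $g_a-(\lambda_a/\lambda_1)g_1$ is positive semidefinite. The rank of $g_1$ is at least two, because $h(-x,-t)=h(x,t)$ and neither the even nor the odd part of $h$ vanishes. Hence $\mu_2\ge c\lambda_a\ge cn^{-\eta}$, and \eqref{eq:pert} applies with $L=Cn^\eta$.

Suppose that $a>1$. Then $e_a\ge\|g_a\|_2\ge c$, so the covariance operator of $Z'$ has an eigenvalue of size at least $c/N$. The distribution function $V$ of $\nn{Z'}$ thus satisfies $V(x)\le C\sqrt N\,x$. A change of variables in the Gaussian integral gives $V(bx)\le b^NV(x)$ for $b\ge1$. Consequently $V'(x)\le NV(x)/x\le CN^{3/2}$. Now \eqref{eq:pert} compares both $\nn{Z_n}$ and $\nn Z$ with $\nn{Z'}$, and squaring does not change Kolmogorov distances of nonnegative variables. In either case,
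\begin{equation}\label{eq:case1}
d_K(T_{n,a},T_{\infty,a})+d_K(T_{n,a},T^*_{n,a})\le Cn^{-1/2+15d\eta}\qquad\text{if }v_a\ge n^{-\eta}.
\end{equation}

\emph{Case 2: $v<n^{-\eta}$.} Then $a\le1$. Let $U=U(a)$ and $U^G=U^G(a)$ be as in \eqref{eq:U}. Proposition \ref{prop:null} and Lemma \ref{lem:local} b) give
\[
\|l\|_2^2+\|k\|_2^2\asymp1,\qquad \|k\|_{\rm op}\le C\sqrt v\le Cn^{-\eta/2}.
\]
Diagonalizing $k$, write $U^G=\sum_i\{b_i\gamma_i+\mu_i(\gamma_i^2-1)\}$. Then
\begin{equation}\label{eq:cfG}
\big|\E e^{\mathrm itU^G}\big|=\prod_i(1+4t^2\mu_i^2)^{-1/4}\exp\Big(-\frac{t^2b_i^2}{2(1+4t^2\mu_i^2)}\Big)\le\exp\{-c\min(t^2,n^\eta)\},
\end{equation}
because the product decreases in $|t|$, and $|t\mu_i|\le C$ for $|t|\le n^{\eta/2}$. We claim that
\begin{equation}\label{eq:cfU}
\big|\E e^{\mathrm itU}\big|\le C/n\qquad\text{for }n^{2\eta}\le|t|\le n^{1/2-\eta}.
\end{equation}

To prove this, we use a conditioning device from the theory of Edgeworth expansions for $U$-statistics \cite{BGZ}. Let $N=\lceil n^{1+\eta}/t^2\rceil$, so that $n^{3\eta}\le N\le n/2$. Write $U=A+\sum_{j\le N}\phi(X_j)+R$, where $A$ depends only on $X_{N+1},\ldots,X_n$ and
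\[
\phi=\frac l{\sqrt n}+\frac2n\sum_{i>N}\xi_i,\qquad \xi_i=k(\cdot,X_i),\qquad R=\frac1n\sum_{i\ne j\le N}k(X_i,X_j).
\]
With scalar products in $L^2(P)$,
\[
n\int\phi^2\dd P=\|l\|_2^2+\frac4n\sum_{i>N}\la\xi_i,\xi_i\ra+\frac4{\sqrt n}\sum_{i>N}\la l,\xi_i\ra+\frac4n\sum_{\substack{i,j>N\\ i\ne j}}\la\xi_i,\xi_j\ra .
\]
We have $\la\xi_i,\xi_i\ra\le C\la X_i\ra^r$, and $\E\la u,\xi_i\ra^2\le Cv\|u\|_2^2$ for each $u\in L^2(P)$. By \eqref{eq:ros1} and \eqref{eq:ros2}, it follows that
\[
n\int\phi^2\dd P=\|l\|_2^2+4(1-N/n)\|k\|_2^2+O_\prec(\rho),\qquad \rho\le Cn^{-\eta/2}.
\]
Lemma \ref{lem:local} c) and Jensen's inequality give $n^{3/2}\int|\phi|^3\dd P\prec1$. Hence, for some $c>0$, the event
\[
\mathcal E=\Big\{n\int\phi^2\dd P\ge c,\quad n^{3/2}\int|\phi|^3\dd P\le n^{\eta/2}\Big\}
\]
has probability $1-O(1/n)$. It depends only on $X_{N+1},\ldots,X_n$. Since $\phi$ is centred, on $\mathcal E$ we have
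\begin{equation}\label{eq:one}
\Big|\int e^{\mathrm it\phi}\dd P\Big|\le\exp\Big(-\frac{t^2}2\int\phi^2\dd P+C|t|^3\int|\phi|^3\dd P\Big)\le e^{-ct^2/(4n)}.
\end{equation}
By Lemma \ref{lem:local} c), $\|tR\|_p\le C|t|(N/n+n^{-1/2})\le Cn^{-\eta}$. At a cost of $O(1/n)$, we may therefore restrict $\E e^{\mathrm itU}$ to $\mathcal E$ and then replace $e^{\mathrm itR}$ by its Taylor polynomial of degree $J-1$, where $J\ge1/\eta$. Expanding the powers of $R$ produces polynomially many terms with polynomially bounded absolute means. Each of them involves at most $2J$ of the variables $X_1,\ldots,X_N$. Integrating out the others and using \eqref{eq:one}, we gain the factor $\exp\{-c(N-2J)t^2/(4n)\}\le\exp(-cn^\eta/8)$. This proves \eqref{eq:cfU}.

For $|t|\le n^{2\eta}$, Lemma \ref{lem:lind} bounds the difference of the two characteristic functions by $C(|t|+|t|^3)n^{-1/2}$. Let $\gamma$ be an independent standard normal variable, and now put $\delta=n^{-1/2+2\eta}$. By the inversion formula, \eqref{eq:cfG} and \eqref{eq:cfU},
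\[
d_K(U+\delta\gamma,U^G+\delta\gamma)\le\int\big|\E e^{\mathrm itU}-\E e^{\mathrm itU^G}\big|\,e^{-\delta^2t^2/2}\,\frac{\mathrm dt}{|t|}\le Cn^{-1/2+6\eta}.
\]
By \eqref{eq:cfG}, the density of $U^G+\delta\gamma$ is bounded by a constant. Proposition \ref{prop:exp} gives $(Q_n(a)-e_a)/\rho=U+\delta\gamma+O_\prec(\delta)$, and $\delta\gamma\prec\delta$. Two applications of \eqref{eq:pert} yield $d_K(T_{n,a},T^*_{n,a})\le Cn^{-1/2+6\eta}$. As $\eta$ is arbitrary, the upper bound is proved.

\emph{The lower bound.} For fixed $n$ and $a\to0$, we have $Q_n(a)\to b_{2,d}$ and $G_n(a)\to d(d+2)+n^{-1/2}I_1(\chi)$ in probability. The supremum is therefore at least $d_K(A_n,I_1(\chi))$, where $A_n=\sqrt n\,(b_{2,d}-d(d+2))$. Mardia's formula $\E b_{2,d}=d(d+2)(n-1)/(n+1)$ (see \cite{Mar}) gives $|\E A_n|\ge cn^{-1/2}$. On the other hand, $A_n\prec1$ and $|A_n|\le Cn^{3/2}$. Integrating the difference of the two distribution functions, we get
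\[
|\E A_n|\le2n^{\eps/2}d_K(A_n,I_1(\chi))+O(1/n),
\]
and the lower bound follows. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:gumbel}}\\[1mm]
Write $a=e^{-u}$ and $\Gamma(u)=I_2(k_u)$, where $k_u=g_a/(\sqrt2\,\|g_a\|_2)$. By Theorem \ref{thm:main} and Proposition \ref{prop:null}, $M_n=\sup_{u\in\R}|\Xi_n(u)|+O_\PP(n^{-1/17})$ on a suitable space. Here
\[
\Xi_n(u)=p_n(u)\Gamma(u)+\sqrt{1-p_n^2(u)}\ \gamma,\qquad \gamma=I_1(\chi)/\|\chi\|_2,
\]
and the deterministic weight $p_n\in(0,1)$ satisfies $p_n^2\le Cnv$ and $1-p_n^2\le C/(nv)$. Since $a\partial_ag_a$ is local and $\|g_a\|_2^2\asymp v$, the variances of $\Gamma(u)$ and $\Gamma'(u)$ are bounded. All $L^p$-norms are equivalent on the second Wiener chaos. Hence \eqref{eq:sob} gives $\E\sup_{[i,i+1]}|\Gamma|^8\le C$ for every $i$. Put
\[
L=\frac2d\log n,\qquad L_0=(\log L)^2,\qquad \mathcal I=[L_0,L-L_0].
\]

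\emph{Outside $\mathcal I$.} Lemma \ref{lem:kernel} c) gives $\int_1^\infty\|\partial_ag_a\|_2\dd a<\infty$, and so $\sup_{u\le0}|\Gamma(u)|=O_\PP(1)$. For $u\ge0$ we have $p_n^2(u)\le C\min(1,e^{-d(u-L)/2})$. Summing over unit intervals, we find that the supremum of $|p_n\Gamma|^8$ over $[0,\infty)\setminus\mathcal I$ has mean $O(L_0)$. Therefore
\begin{equation}\label{eq:out}
\sup_{u\notin\mathcal I}|\Xi_n(u)|=O_\PP\big((\log L)^{1/4}\big).
\end{equation}

\emph{Inside $\mathcal I$.} Here $|\Xi_n-\Gamma|\le Ce^{-L_0/4}(|\Gamma|+|\gamma|)$ and $\|k_u\|_{\rm op}\le Ce^{-L_0/4}$. By \eqref{eq:cov},
\[
2\la k_u,k_{u'}\ra=\varrho(u-u')+O(e^{-L_0/4}),\qquad \varrho(u)=\big(\cosh(u/2)\big)^{-d/2}.
\]
As a limit of covariance functions, $\varrho$ is the covariance function of a centred stationary Gaussian process $\Gamma^\circ$, which has smooth paths. Choose a grid $u_1,\ldots,u_N$ of mesh $1/L$ in $\mathcal I$, so that $N\le L^2+1$. Let $F:\R^N\to\R$ have second partial derivatives bounded by $F_2$. For double integrals, \cite[Theorem 6.1.2]{NP} gives
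\[
\big|\E F\big((\Gamma(u_i))_i\big)-\E F\big((\Gamma^\circ(u_i))_i\big)\big|\le CF_2\sum_{i,j}\Big(\big|2\la k_{u_i},k_{u_j}\ra-\varrho(u_i-u_j)\big|+\|k_{u_i}\otimes_1k_{u_j}\|_2\Big).
\]
The contraction is the kernel of the product of the two operators, so its norm is at most $\|k_{u_i}\|_{\rm op}\|k_{u_j}\|_2$. We may thus apply \eqref{eq:strassen} with $\delta=1/L$ and $\delta'=CL^6e^{-L_0/4}\to0$.

The variances of the first two derivatives of $\Gamma$ and $\Gamma^\circ$ are bounded. By \eqref{eq:sob}, the suprema of their first derivatives over $\mathcal I$ are $O_\PP(\sqrt L)$. Passing from the grid to $\mathcal I$ thus costs $O_\PP(L^{-1/2})$. On a suitable space,
\begin{equation}\label{eq:in}
\sup_{\mathcal I}|\Xi_n|=\sup_{\mathcal I}|\Gamma^\circ|+O_\PP(L^{-1/2}).
\end{equation}

We have $\varrho(0)=1$, $-\varrho''(0)=d/8$ and $\varrho(u)\log u\to0$ as $u\to\infty$. For such a stationary Gaussian process, it is known \cite[Sections 8.2 and 11.1]{LLR} that, as $T\to\infty$,
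\[
\PP\Big(\sup_{[0,T]}|\Gamma^\circ|\le y\Big)\to e^{-\vartheta}\qquad\text{if}\qquad \frac T\pi\sqrt{-\varrho''(0)}\,e^{-y^2/2}\to\vartheta\in(0,\infty).
\]
For $T=L-2L_0$ and $y^2=x+2\log\log n-\log(2\pi^2d)$, this holds with $\vartheta=e^{-x/2}$. Since $y\sim\sqrt{2\log L}$, the supremum in \eqref{eq:out} is $o_\PP(y)$, and the error in \eqref{eq:in} is $o_\PP(1/y)$. This completes the proof. \hfill$\square$

\end{document}
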